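# Superlinear Newton Pursuit for Sparse Least Squares with Perturbed Coefficients

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Newton's method converges superlinearly, and its iteration count is insensitive to conditioning. For sparsity constrained problems, these properties are known only locally. We prove that both hold from a cold start for sparse least squares, when the $s$ nonzero coefficients carry independent Gaussian perturbations. The support and the unperturbed coefficients are arbitrary. The design is any matrix with restricted condition number $\kappa$ at sparsity level $\mathrm{poly}(\kappa,\log d)(1+R^2)s$, where $R$ is the ratio of the root mean square coefficient to the perturbation size. Under these assumptions, a randomized Newton pursuit recovers a noiseless signal exactly, with high probability, in $O(\log\log s)$ iterations, independently of $\kappa$. Each iteration makes a constant number of passes over the data and takes a constant number of Newton steps on working sets of the above size. With sub-Gaussian noise, the same number of iterations gives squared error within a factor $\mathrm{poly}(\kappa,\log d)(1+R^2)$ of the minimax rate. The polynomials have large degree, so the result concerns the attainable form of convergence and not practical constants.

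## KEYWORDS

Sparsity Constrained Optimization; Newton's Method; Superlinear Convergence; Smoothed Analysis

## 1 INTRODUCTION

Let $\mathbf y=\mathbf X\boldsymbol\beta^*+\boldsymbol\epsilon$, where $\mathbf X\in\mathbb R^{N\times d}$ and $\boldsymbol\beta^*$ has at most $s$ nonzero entries. The standard nonconvex formulation for estimating $\boldsymbol\beta^*$ is

$$\min_{\boldsymbol\beta}\ F(\boldsymbol\beta)=\frac1{2N}\|\mathbf X\boldsymbol\beta-\mathbf y\|_2^2\quad\text{subject to}\quad\|\boldsymbol\beta\|_0\le s.\tag{1.1}$$

Suppose the Hessian has condition number $\kappa$ on vectors with $\mathrm{poly}(\kappa)s$ nonzeros. Then gradient methods with a relaxed sparsity level reach optimization error $\varepsilon$ in $O(\kappa\log(1/\varepsilon))$ iterations [2, 12].

Second-order methods aim to remove the factor $\kappa$ and to improve the linear rate, at a cost per iteration that is linear in $d$. Chen and Gu [6] pursued this aim with fast Newton hard thresholding pursuit (FNHTP). They stated an error recursion with a linear and a quadratic term, and they observed a fast initial phase in sparse linear regression. For least squares, however, their quadratic term vanishes because the Hessian is constant. Each of their iterations also runs a recursion of length of order $\kappa\log\kappa$. Other Newton-type methods are known to converge quadratically only near the solution or after sufficiently many iterations [7, 15, 25].

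The difficulty is finding the support, since one Newton step solves (1.1) once the support is known. With correlated features, the gradient at an important coordinate can be cancelled by other coefficients. In the worst case, each pass over the data reveals one new coordinate (Remark 5.7). This requires finely tuned coefficients, which suggests the following question:

*If the coefficients are not finely tuned, can second-order information find the support at a superlinear rate that does not depend on $\kappa$?*

We answer yes in a smoothed model [20]. An adversary chooses the support, the coefficients, and a design satisfying a sparse eigenvalue condition. Each coefficient on the support then receives an independent $N(0,\sigma^2)$ perturbation. The sparse eigenvalue condition is needed at level $\mathrm{poly}(\kappa,\log d)(1+R^2)s$, where $R\sigma$ bounds the root mean square of the unperturbed coefficients.

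We propose annealed Newton pursuit (ANP), which starts from zero. Without noise, its error bound decays doubly exponentially, and with high probability it returns $\boldsymbol\beta^*$ exactly after $O(\log\log s)$ iterations. No lower bound on the smallest coefficient is assumed. To our knowledge, this is new for general designs even when $\kappa$ is constant.

The perturbation is drawn only once, while the working set is chosen adaptively. After one iteration, the remaining problem may therefore be finely tuned again. We overcome this with two ingredients.

- Every selection uses a copy of $\mathbf y$ with artificial noise of decreasing size. This keeps the coefficients random at the next, finer scale.
- Hessian probes turn a probability $p$ of missing a coordinate into a reduction of the missing squared norm by nearly $p^3$. An exponent above 2 is what allows the process to accelerate.

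The result has clear limits. It covers the square loss only. The working set bound is $\lambda^{66}(1+R^2)s$, up to a constant, with $\lambda\asymp\kappa^3\log d$. We have not optimized these exponents. The cost of each Newton step depends on $\kappa$ through this bound, and our error bound with noise is not minimax optimal.

Section 2 discusses earlier work, and Section 3 gives two examples. Section 4 describes the algorithm. Section 5 states the main theorem, and Section 6 applies it to statistical models. Section 7 contains the proof, and Section 8 concludes.

**Notation.** For an index set $J$, $\mathbf X_J$ is the corresponding column submatrix, $\mathbf X_J^\dagger$ is its pseudoinverse, and $\Pi_J$ is the orthogonal projection onto its range. Vectors indexed by subsets of $[d]$ are padded with zeros when needed. The operator $\mathrm{HT}(\mathbf v,k)$ keeps the $k$ entries of largest magnitude. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$.

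## 2 RELATED WORK

**First-order Methods:** Gradient hard thresholding converges linearly under restricted strong convexity and smoothness [12, 23]. The analysis in [12] uses sparsity $O(\kappa^2s)$, which adaptive regularization improves to $O(\kappa s)$ [2]. For worst-case least squares, a sublinear power of $\kappa$ is ruled out under a form of the Small-Set Expansion Hypothesis [16]. Hard thresholding pursuit [11] adds a least squares step. Under a restricted isometry condition, it recovers every noiseless signal in $O(s)$ iterations. Better counts are known for particular coefficient profiles under random measurements [3].

**Second-order Methods:** Newton greedy pursuit [24] repeatedly solves a sparse quadratic subproblem, which for least squares is (1.1) itself. FNHTP [6] uses the stochastic Neumann series of [1] in place of the inverse Hessian. Proximal Newton methods [15] and subspace Newton methods [7, 25] have local or eventual quadratic rates. These results do not give a bound independent of $\kappa$ on the number of passes needed to enter the quadratic regime.

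**Random Signals and Adaptive Selection:** Chandrasekaran, Meka and Stavropoulos [5] give polynomial-time prediction guarantees for arbitrary designs when the support is uniformly random. We allow any support, perturb the values, and study iteration complexity.

Several of our ingredients have precedents. Adding noise to limit what a selection rule learns comes from adaptive data analysis [9] and selective inference [21]. Our sequence of Gaussian posteriors is an instance of stochastic localization [10]. Graphlet screening [13] counters signal cancellation using small components in a graph of strong correlations. The near orthogonality of random column subsets goes back to [4]. We estimate row norms by random projections, as in [19].

## 3 ILLUSTRATIVE EXAMPLES

**Example 3.1 (Gaussian Coefficients).** The rows of $\mathbf X$ are independent $N(\mathbf 0,\boldsymbol\Sigma)$ vectors, and the nonzero entries of $\boldsymbol\beta^*$ are independent standard Gaussians. This is the model of the synthetic linear regression experiments in [6]. It corresponds to $\sigma=1$ and $R=0$. The smallest coefficient is of order $1/s$, so the support must be discovered across many scales.

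**Example 3.2 (Perturbed Worst-Case Signals).** Take any fixed design, any support of size $s$, and any coefficients. Perturb each coefficient by a Gaussian whose standard deviation is one percent of their root mean square. This corresponds to $R=100$. The support may lie on the most strongly correlated features.

## 4 THE PROPOSED ALGORITHM

Let $L$ be an upper bound on the sparse eigenvalues of $\nabla^2F$. We divide $\mathbf X$ and $\mathbf y$ by $\sqrt{NL}$.

The algorithm maintains a growing set $A$ of coordinates. Given $A$, define
$$\mathbf Z=(\mathbf I-\Pi_A)\mathbf X_{[d]\setminus A},\qquad \mathbf H=\mathbf Z^\top\mathbf Z,$$
and let $\mathbf z_c$ denote the columns of $\mathbf Z$. The matrix $\mathbf H$ is the Hessian that remains after minimizing over the coordinates in $A$. Within an iteration, all indices lie outside $A$.

**Hessian probes.** For nonnegative weights $\mathbf f$, give coordinate $c$ the score $\sum_if_iH_{ic}^2$. The routine $\mathrm{Probe}(\mathbf f,\rho)$ estimates all scores at once. It averages $(\sum_iH_{ci}\sqrt{f_i}\,\xi_i)^2$ over $\lceil50\ln d\rceil$ fresh standard Gaussian vectors $\boldsymbol\xi$. It returns the coordinates whose estimate is at least $\rho/2$.

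A $\chi^2_n/n$ variable lies in $[1/2,2]$ except with probability $2e^{-0.09n}$. Hence, with probability at least $1-1/d$,
$$\{c:\text{score}\ge\rho\}\subseteq\mathrm{Probe}(\mathbf f,\rho)\subseteq\{c:\text{score}\ge\rho/4\}.\tag{4.1}$$
For the current threshold $\theta$, we write $\mathrm{Grow}(V)=V\cup\mathrm{Probe}(\mathbf 1_V,\theta)$.

**Schedule.** The inputs $\sigma$, $R$ and $\Delta$ describe the perturbation, the signal and the noise, as specified in Section 5. The input $\lambda$ is a large number. Set
$$\nu_0=\sigma,\qquad k_1=s,\qquad E_1=\lambda^{40}(1+R^2)s\sigma^2,\qquad h_1=\min\{\lambda,(E_1/\Delta^2)^{1/38}\}.$$
For $t\ge1$, set
$$\nu_t=\frac{\nu_{t-1}}{h_t^{7}},\qquad k_{t+1}=\frac{k_t}{h_t^{5}},\qquad E_{t+1}=\frac{E_t}{h_t^{16}},\qquad h_{t+1}=\min\Big\{h_t^{1.05},\Big(\frac{E_{t+1}}{\Delta^2}\Big)^{1/38}\Big\}.\tag{4.2}$$
If $\Delta=0$, the second term in each minimum is $+\infty$.

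Here $\nu_t$ is the level of artificial noise. The numbers $k_t$ and $E_t$ will bound the count and the squared norm of the coefficients outside $A$. We also set $K_t=h_t^{12}E_t/\nu_t^2$. The algorithm aborts if a pool $P$ in iteration $t$ has more than $K_t$ elements.

---

**Algorithm 1** Annealed Newton Pursuit (ANP)

**Input:** $\mathbf X,\mathbf y,s,L,\sigma,R,\Delta,\lambda$.

**Initialization:** Rescale $\mathbf X$ and $\mathbf y$. Set $A=\emptyset$ and $\boldsymbol\beta^{(0)}=\mathbf 0$.

**For** $t=1,2,\ldots$, as long as $k_t\ge1$ and $h_t\ge\lambda$:

1. Set $h=h_t$, $\nu=\nu_t$, $\theta=h^{-6}$ and $\rho=h^{16}\nu^2$.
2. *Screening.* Draw $\tilde{\mathbf y}=\mathbf y+\nu\boldsymbol\xi$ with a fresh $\boldsymbol\xi\sim N(\mathbf 0,\mathbf I_N)$. Set
$$B=\{c:|\mathbf z_c^\top\tilde{\mathbf y}|\ge2\sqrt h\,\nu\},\qquad V=B,\qquad P=\mathrm{Grow}(\mathrm{Grow}(V)).$$
3. *Clean-up.* Repeat 17 times:
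   - Draw a fresh $\tilde{\mathbf y}=\mathbf y+\nu\boldsymbol\xi$, and set $\boldsymbol\gamma=\mathrm{HT}(\mathbf Z_P^\dagger\tilde{\mathbf y},\lfloor k_t\rfloor)$.
   - Set $G=\{c:|\mathbf z_c^\top(\tilde{\mathbf y}-\mathbf Z\boldsymbol\gamma)|^2\ge\rho\}$ and $U=\mathrm{Probe}((\gamma_i^2)_i,\rho)$.
   - Set $V\leftarrow V\cup\mathrm{supp}(\boldsymbol\gamma)\cup G\cup U$ and $P\leftarrow\mathrm{Grow}(\mathrm{Grow}(V))$.
4. Set $A\leftarrow A\cup P$ and $\boldsymbol\beta^{(t)}=\mathrm{HT}(\mathbf X_A^\dagger\mathbf y,s)$.

**Return:** the last iterate $\hat{\boldsymbol\beta}$.

---

The vector $\mathbf Z_P^\dagger\tilde{\mathbf y}$ is the $P$-block of the point given by one exact Newton step on the coordinates $A\cup P$. Each clean-up step is therefore a Newton step, followed by hard thresholding and an enlargement of the pool. The iterates $\boldsymbol\beta^{(t)}$ are outputs only. All selections depend on $\mathbf y$ solely through its noisy copies.

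The schedule has the following explanation. Screening at level $\nu$ can return about $E/\nu^2$ coordinates, so $E$ must fall at least as fast as $\nu^2$. Lowering $\nu$ by a factor $p$ leaves each missing coordinate undetected with probability about $p$. This reduces $E$ by a factor $p$, while $p^2$ is needed. The clean-up steps achieve nearly $p^3$, and the surplus pays for a smaller $p$ in the next iteration.

Call a batch of products $\mathbf X^\top\mathbf v$ that can be computed together a *pass*. An iteration makes 54 passes, each with $O(\log d)$ products. With $K$ as in Assumption 5.1 below, it costs $O(Nd\log d+NK^2)$ operations. Table 1 compares the resulting bounds.

| Method | Coefficients | Sparsity level | Sequential gradient or Hessian evaluations |
|---|---|---|---|
| Hard thresholding [12] | arbitrary | $O(\kappa^2s)$ | $O(\kappa\log(1/\varepsilon))$ |
| Regularized thresholding [2] | arbitrary | $O(\kappa s)$ | $O(\kappa\log(1/\varepsilon))$ |
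| FNHTP, as stated in [6] | arbitrary | $O(s)$, on every mini-batch | $O(\kappa\log\kappa\log(1/\varepsilon))$, on mini-batches |
| ANP | perturbed | $\mathrm{poly}(\kappa,\log d)(1+R^2)s$ | $O(\log\log s)$, for exact recovery |

*Table 1: Guarantees for noiseless sparse least squares.*

## 5 MAIN THEORY

We state the assumptions for the data before rescaling.

**Assumption 5.1 (Sparse Eigenvalues).** Let $K=\lambda^{66}(1+R^2)s$, and suppose $\tilde s=\lceil8K\rceil\le d$. There are $0<\mu\le L$ such that
$$\mu\|\mathbf v\|^2\le N^{-1}\|\mathbf X\mathbf v\|^2\le L\|\mathbf v\|^2\qquad\text{whenever }\|\mathbf v\|_0\le\tilde s.$$
We write $\kappa=L/\mu$.

**Assumption 5.2 (Perturbed Coefficients).** The vector $\boldsymbol\beta^*$ is supported on a fixed set $S$ with $|S|\le s$, and
$$\boldsymbol\beta^*_S\sim N(\bar{\boldsymbol\beta},\sigma^2\mathbf I),\qquad\sigma>0,\qquad\|\bar{\boldsymbol\beta}\|^2\le R^2s\sigma^2.$$
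Both $S$ and $\bar{\boldsymbol\beta}$ are unknown, and they may depend on $\mathbf X$ in any way.

**Assumption 5.3 (Noise).** The noise $\boldsymbol\epsilon$ is independent of $\boldsymbol\beta^*$, and $\|\Pi_J\boldsymbol\epsilon\|^2\le NL\Delta^2$ for all $|J|\le\tilde s$.

**Theorem 5.4.** *There are absolute constants $C_0$ and $C$ with the following property. Suppose Assumptions 5.1–5.3 hold and $\lambda\ge C_0\kappa^3\ln d$. Then Algorithm 1 performs*
$$T\le C\ln\Big(2+\frac{\ln s}{\ln\lambda}\Big)$$
*iterations. With probability at least $1-C/\lambda$, it does not abort, every iterate satisfies*
$$\|\boldsymbol\beta^{(t)}-\boldsymbol\beta^*\|^2\le32\kappa\,(E_{t+1}+\Delta^2),\tag{5.1}$$
*and the $s$-sparse output satisfies*
$$\|\hat{\boldsymbol\beta}-\boldsymbol\beta^*\|^2\le\lambda^{39}\Delta^2.\tag{5.2}$$

**Remark 5.5.** The rate has two phases. At first, the number of digits gained per iteration grows by a factor $1.05$ each time. Near the noise level, $\ln(E_t/\Delta^2)$ is multiplied by $11/19$ in each iteration. Neither factor depends on $\kappa$. A larger $\lambda$ trades a stronger sparse eigenvalue condition for fewer iterations. For example, $\lambda\ge s^\alpha$ gives $T=O(\ln(2+1/\alpha))$.

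Setting $\Delta=0$ in the theorem gives the following result.

**Corollary 5.6.** *Suppose $\boldsymbol\epsilon=\mathbf 0$, Assumptions 5.1 and 5.2 hold, and $\lambda\ge C_0\kappa^3\ln d$. With probability at least $1-C/\lambda$, Algorithm 1 with $\Delta=0$ satisfies*
$$\|\boldsymbol\beta^{(t)}-\boldsymbol\beta^*\|^2\le32\kappa E_1\,\lambda^{-16\cdot1.05^{\,t-1}}\qquad(1\le t\le T),$$
*and it returns $\boldsymbol\beta^*$ exactly after $O(\log\log s)$ passes.*

**Remark 5.7.** Working set methods need some assumption on the coefficients, as the classical tridiagonal example [17] shows. Let $q=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. On the first $s$ coordinates, take a tridiagonal Hessian with diagonal $(1+q^2,\ldots,1+q^2,1)$ and off-diagonal entries $-q$. Use the identity on the other coordinates. The condition number is at most $\kappa$.

Take $\beta^*_j=q^j$ for $j\le s$, with no noise. The gradient at zero is then $-q\mathbf e_1$. Consider any method that activates only coordinates appearing in gradients or Hessian products formed from its active coordinates. Even with exact Newton steps on those coordinates, it gains at most one coordinate per pass. After $n\le s/2$ passes, its relative error is at least $q^n/\sqrt2$.

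## 6 IMPLICATIONS FOR SPECIFIC STATISTICAL ESTIMATION PROBLEMS

### 6.1 Sub-Gaussian Noise

**Corollary 6.1.** *Suppose Assumptions 5.1 and 5.2 hold and $\lambda\ge C_0\kappa^3\ln d$. Let $\boldsymbol\epsilon$ be independent of $\boldsymbol\beta^*$, with $\mathbb P(|\mathbf v^\top\boldsymbol\epsilon|>u)\le2e^{-u^2/(2\sigma_\epsilon^2)}$ for all unit vectors $\mathbf v$. Run Algorithm 1 with $\Delta^2=8\sigma_\epsilon^2\tilde s\ln(5d^2)/(NL)$. With probability at least $1-C/\lambda-2/d$, after $O(\log\log s)$ passes,*
$$\|\hat{\boldsymbol\beta}-\boldsymbol\beta^*\|^2\lesssim\lambda^{105}(1+R^2)\,\frac{\sigma_\epsilon^2\,s\ln d}{NL}.$$

*Proof.* There are at most $d^{\tilde s}$ sets $J$ of size $\tilde s$. For each one, take a $1/2$-net of the unit sphere in the range of $\mathbf X_J$, with at most $5^{\tilde s}$ points. The norm $\|\Pi_J\boldsymbol\epsilon\|$ is at most twice the largest inner product of $\boldsymbol\epsilon$ with a net point. A union bound with $u^2=2\sigma_\epsilon^2\tilde s\ln(5d^2)$ gives Assumption 5.3 except with probability $2/d$. Now condition on $\boldsymbol\epsilon$ and apply (5.2). ∎

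The last factor in the bound is the usual minimax scale for sparse regression [18].

### 6.2 Correlated Gaussian Designs

**Corollary 6.2.** *Let the rows of $\mathbf X$ be independent $N(\mathbf 0,\boldsymbol\Sigma)$ vectors, independent of $(\boldsymbol\beta^*,\boldsymbol\epsilon)$, where $\mu_0\mathbf I\preceq\boldsymbol\Sigma\preceq L_0\mathbf I$. Suppose Assumption 5.2 holds, $\lambda\ge C_0(9L_0/\mu_0)^3\ln d$, $\tilde s\le d$ and $N\ge64\tilde s\ln d$. Then Corollaries 5.6 and 6.1 hold under their respective noise assumptions, with $L=9L_0/4$ and additional failure probability $2/d$.*

*Proof.* For $n\le N$, all singular values of an $N\times n$ standard Gaussian matrix lie within $\sqrt n+u$ of $\sqrt N$, except with probability $2e^{-u^2/2}$ [8]. Take $n=\tilde s$ and $u=\sqrt N/4$, and apply a union bound over supports. This gives Assumption 5.1 with $\mu=\mu_0/4$ and $L=9L_0/4$. ∎

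## 7 PROOF OF THE MAIN THEORY

We work with the rescaled data. Constants hidden in $\lesssim$ do not depend on $C_0$, which is chosen last and sufficiently large. We use two standard results.

**Matrix Chernoff bound [22].** Let $\mathbf Y_i$ be independent positive semidefinite $n\times n$ matrices with $\|\mathbf Y_i\|\le b$ and $\|\sum_i\mathbb E\mathbf Y_i\|\le a$. For $u\ge6a$,
$$\mathbb P\Big(\Big\|\sum_i\mathbf Y_i\Big\|\ge u\Big)\le n2^{-u/b}.$$
In particular, if $n\le d$, then $\|\sum_i\mathbf Y_i\|\lesssim a+b\ln d$ with probability at least $1-d^{-3}$.

**Contraction principle [14].** For independent random signs $\eta_i$, 1-Lipschitz functions $\phi_i$ and a bounded set $\mathcal T$,
$$\mathbb E\sup_{\mathbf t\in\mathcal T}\sum_i\eta_i\phi_i(t_i)\le\mathbb E\sup_{\mathbf t\in\mathcal T}\sum_i\eta_it_i.$$

### 7.1 The Schedule and the Invariant

The schedule is deterministic. Let $T$ be the number of iterations it prescribes.

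**Lemma 7.1.** *The number $T$ satisfies the bound in Theorem 5.4. Moreover, $\sum_{t\le T}1/h_t\lesssim1/\lambda$ and $\sum_{t\le T}K_t\le2K$. For every $t\le T$,*
$$K_t\le K,\qquad\lambda\le h_t\le d,\qquad k_t\nu_{t-1}^2\le h_t^{-40}E_t,\qquad\Delta^2\le h_t^{-38}E_t.$$

*Proof.* Assume $T\ge1$, so that $h_1=\lambda$ and $K_1=K$. By (4.2),
$$K_{t+1}/K_t=h_{t+1}^{26}h_t^{-28}\le h_t^{-0.7}\le1/2.$$

The ratio $E_t/(k_t\nu_{t-1}^2)$ starts at or above $h_1^{40}$ and is multiplied by $h_t^3$ in iteration $t$. Since $h_{t+1}^{40}\le h_t^{42}$, it remains at least $h_t^{40}$. It follows that $K_t\ge h_t^{66}k_t\ge h_t$, so $h_t\le K\le d$. The bound on $\Delta$ follows from the definition of $h_t$.

The quantity $\ln h_t$ is multiplied by $1.05$ in each iteration until the second term in the minimum takes over. From then on, $h_{t+1}=h_t^{11/19}$. For $t<T$ we have $k_{t+1}\ge1$, so $\lambda\le h_t\le s$. Each phase therefore has $O(\ln(2+\ln s/\ln\lambda))$ iterations. Finally, $\sum_t1/h_t\le2\sum_{i\ge0}\lambda^{-1.05^i}\lesssim1/\lambda$. ∎

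Let $\mathcal I_t$ be the event that the first $t-1$ iterations do not abort and produce a set $A$ with
$$|S\setminus A|\le k_t,\qquad\|\boldsymbol\beta^*_{S\setminus A}\|^2\le E_t.$$

**Proposition 7.2.** *For every $t\le T$, we have $\mathbb P(\mathcal I_t\setminus\mathcal I_{t+1})\lesssim1/h_t$.*

Sections 7.2–7.4 prove this proposition. Fix $t$, and omit it from $h_t$, $\nu_t$, $k_t$ and $E_t$. Let $\mathcal F$ be the $\sigma$-field generated by $\boldsymbol\epsilon$ and by all noisy copies and probe vectors from earlier iterations. It determines $A$.

We work conditionally on $\mathcal F$. We assume that no abort has occurred, so that $|A|\le2K$, and that $D=S\setminus A$ has at most $k$ elements. Put
$$\mathbf x=\boldsymbol\beta^*_D,\qquad\mathbf m=\mathbb E[\mathbf x\mid\mathcal F],\qquad\Phi=h^{-38}E,\qquad p=h^{-6}.$$
Since $\rho=h^2\nu_{t-1}^2$, Lemma 7.1 gives $k\rho\le\Phi$ and $\Delta^2\le\Phi$.

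Call an index set *small* if it has at most $3K$ elements. We have $\|\mathbf Z\mathbf v\|=\min_{\mathbf u}\|\mathbf X\mathbf v+\mathbf X_A\mathbf u\|$. Assumption 5.1 therefore implies, for small sets $I$ and $J$,
$$\kappa^{-1}\mathbf I\preceq\mathbf H_{JJ}\preceq\mathbf I,\qquad\|\mathbf H_{IJ}\|\le1.\tag{7.1}$$

We will often use the following *counting principle*. Suppose $v_c\ge0$ and $\sum_{c\in J}v_c\le b$ for every small set $J$. If $b/a\le2K$, then at most $b/a$ of the $v_c$ are at least $a$. Otherwise, $\lfloor b/a\rfloor+1$ of them would form a small set whose sum exceeds $b$.

### 7.2 Screening Misses a Random Subset

For $j\in D$, let $\delta_j$ be the indicator that $j\notin B$.

**Lemma 7.3.** *Conditionally on $\mathcal F$:*

*(a) $\|\mathbf x-\mathbf m\|^2\le\Phi$ with probability at least $1-1/h$.*

*(b) The law of $(\delta_j)_{j\in D}$ is a mixture of product measures in which every mean is at most $p$.*

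*Proof.* Given $\boldsymbol\epsilon$, each earlier noisy copy is a linear Gaussian observation of $\boldsymbol\beta^*_S$. There are 18 copies per iteration, and the probe vectors are independent of everything else. The posterior of $\boldsymbol\beta^*_S$ is therefore Gaussian with covariance
$$\boldsymbol\Gamma=\Big(\sigma^{-2}\mathbf I+18\sum_{1\le r<t}\nu_r^{-2}\,\mathbf X_S^\top\mathbf X_S\Big)^{-1}.$$
Each $\nu_r^{-2}$ is at least ten times the previous one, and $\nu_0=\sigma$. Hence
$$\frac{\nu_{t-1}^2}{25}\,\mathbf I\preceq\boldsymbol\Gamma\preceq\kappa\nu_{t-1}^2\,\mathbf I.$$
The upper bound gives $\mathbb E[\|\mathbf x-\mathbf m\|^2\mid\mathcal F]\le\kappa\Phi/h^2$. Markov's inequality proves (a).

The screening statistics on $D$ are
$$\mathbf Z_D^\top\tilde{\mathbf y}=\mathbf H_{DD}\mathbf x+\mathbf Z_D^\top\boldsymbol\epsilon+\nu\mathbf Z_D^\top\boldsymbol\xi.$$
This vector is Gaussian with covariance at least $w^2\mathbf I$, where $w=\nu_{t-1}/(5\kappa)$. Its law is thus a mixture of translates of $N(\mathbf 0,w^2\mathbf I)$. Under each translate the $\delta_j$ are independent, and
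$$\mathbb E\delta_j\le\frac{4\sqrt h\,\nu}{\sqrt{2\pi}\,w}\le8\kappa h^{-6.5}\le p.\qquad∎$$

By (a), the probability that $\mathcal I_t$ holds while $\|\mathbf m\|^2>4E$ is at most $1/h$. From now on we also assume the $\mathcal F$-measurable condition $\|\mathbf m\|^2\le4E$.

### 7.3 Structure of the Missed Set

All objects defined in this subsection, apart from the indicators $\delta$, are determined by $\mathcal F$.

**Blocks.** Join distinct $i,j\in D$ by an edge if $H_{ij}^2\ge\theta$. If $j$ lies in a component with at least three vertices, fix a connected triple $\tau(j)$ containing $j$.

Call a component $J$ a *block* if $|J|\le2$ and $a_J=\|\mathbf m_J\|>0$. Put $\delta_J=\prod_{j\in J}\delta_j$. Define a row vector $\mathbf r_J$ by
$$r_{Jc}=a_J^{-1}\sum_{j\in J}m_jH_{jc}\quad(c\notin J),\qquad r_{Jc}=0\quad(c\in J).$$

On any small column set, each $\mathbf r_J$ has norm at most 1, and the matrix with rows $\mathbf r_J$ has norm at most 2. Indeed, before the entries in $J$ are set to zero, this matrix has norm at most 1 by (7.1). The removed parts of the rows have disjoint supports and norms at most 1.

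**Heavy columns.** Define
$$w_c=\sum_{j\in D}m_j^2H_{jc}^2,\qquad Q=\{c:w_c\ge4\rho\}.$$
The counting principle gives $|Q|\le E/\rho$, so $Q$ is small. Since blocks have at most two elements,
$$\sum_Ja_J^2r_{Jc}^2\le2w_c.\tag{7.2}$$

Split the restriction of $\mathbf r_J$ to $Q$ as $\mathbf r_J^{\rm pr}+\mathbf r_J^{\rm sh}$. The *private* part keeps the entries with $a_J^2r_{Jc}^2\ge h^{-4}w_c$. The *shared* part keeps the others. By (7.2), each column has at most $2h^4$ private entries.

Suppose a matrix has at most $n$ nonzeros per column and squared row norms at most $b$. Applying Cauchy–Schwarz to each row gives
$$\text{its squared spectral norm is at most }nb.\tag{7.3}$$
The private matrix therefore has squared norm at most $2h^4$. Consequently, the shared matrix has squared norm $\lesssim h^4$.

Let $\mathcal W$ be the set of blocks with $\|\mathbf r_J^{\rm sh}\|^2\le h^{-2}$.

**Light columns.** Define
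$$\psi_J(u)=a_J\Big(|u|-\frac{a_J}{8\kappa}\Big)_+,\qquad\mathcal Z=\{\mathbf z:\mathbf z_Q=\mathbf 0,\ \|\mathbf z\|_0\le2k,\ \|\mathbf z\|^2\le hE\}.$$
We always have $\psi_J(u)\le2\kappa u^2$. If $|u|\ge a_J/(4\kappa)$, then $\psi_J(u)\ge a_J^2/(8\kappa)$.

**Lemma 7.4.** *Conditionally on $\mathcal F$, the following statements all hold with probability $1-O(1/h)$.*

1. $\sum_j\delta_j\le h^{-5}k$.
2. $\sum_jm_j^2\prod_{i\in\tau(j)}\delta_i\le4h^{-17}E$, *where $j$ ranges over components with at least three vertices.*
3. $\sum_{i\in D}\delta_ir_{Ji}^2\lesssim h^{-6}\ln d$ *for every block $J$.*
4. $\sum_J\delta_Ja_J^2(r^{\rm sh}_{Jc})^2\lesssim h^{-4}w_c\ln d$ *for every $c\in Q$.*
5. $\sum_{J\in\mathcal W}\delta_J\langle\mathbf r_J^{\rm sh},\mathbf z\rangle^2\lesssim h^{-2}\ln d\,\|\mathbf z\|^2$ *for every $\mathbf z$.*
6. $\sum_J\delta_J\psi_J(\langle\mathbf r_J,\mathbf z\rangle)\le8\kappa p\|\mathbf z\|^2+h^{-17}E/\kappa$ *for every $\mathbf z\in\mathcal Z$.*

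*Proof.* These events depend only on $(\delta_j)$. By Lemma 7.3(b), we may assume that the $\delta_j$ are independent with means at most $p$. The same then holds for the $\delta_J$.

The sums in statements 1 and 2 have expectations at most $pk$ and $4p^3E$. Markov's inequality proves both statements.

Statements 3–5 follow from the Chernoff bound, a union bound and $h\le d$. The parameters are as follows.

- In statement 3, the mean is at most $p$. Each term is at most $2\theta$, because no edge leaves $J$.
- In statement 4, the mean is at most $2pw_c$ by (7.2). Each term is at most $h^{-4}w_c$.
- In statement 5, we sum the matrices $\delta_J(\mathbf r_J^{\rm sh})^\top\mathbf r_J^{\rm sh}$ over $J\in\mathcal W$. The mean has norm $\lesssim ph^4=h^{-2}$. Each term has norm at most $h^{-2}$.

For statement 6, let
$$Y=\sup_{\mathbf z\in\mathcal Z}\sum_J(\delta_J-\mathbb E\delta_J)\,\psi_J(\langle\mathbf r_J,\mathbf z\rangle).$$
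This is nonnegative because $\mathbf 0\in\mathcal Z$. Symmetrization and the contraction principle give
$$\mathbb EY\le2\,\mathbb E\sup_{\mathbf z\in\mathcal Z}\sum_J\eta_Ja_J\langle\mathbf r_J,\mathbf z\rangle\le2\sqrt{2khE}\;\mathbb E\max_{c\notin Q}\Big|\sum_J\eta_Ja_Jr_{Jc}\Big|.$$
By (7.2), each sum in the maximum is sub-Gaussian with variance proxy $8\rho$. Using $k\rho\le\Phi$, we obtain
$$\mathbb EY\lesssim\sqrt{hE\Phi\ln d}=h^{-18.5}E\sqrt{\ln d}.$$
Markov's inequality and $h\ge C_0\kappa^3\ln d$ give $Y\le h^{-17}E/\kappa$ with probability at least $1-1/h$. Finally, for every $\mathbf z\in\mathcal Z$,
$$\sum_J\mathbb E\delta_J\,\psi_J(\langle\mathbf r_J,\mathbf z\rangle)\le2\kappa p\sum_J\langle\mathbf r_J,\mathbf z\rangle^2\le8\kappa p\|\mathbf z\|^2.\qquad∎$$

Statements 5 and 6 hold uniformly in $\mathbf z$. We can therefore apply them to error vectors that depend on the missed set.

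### 7.4 The Clean-up Steps

Assume the conclusions of Lemmas 7.3(a) and 7.4. Assume also that every probe in this iteration satisfies (4.1). Finally, assume that every artificial noise vector satisfies
$$\|\mathbf Z^\top\boldsymbol\xi\|_\infty\le\sqrt h,\qquad\|\mathbf Z_P^\dagger\boldsymbol\xi\|_\infty\le\sqrt{\kappa h}.\tag{7.4}$$
The second condition refers to the pool used with $\boldsymbol\xi$ in a clean-up step.

Each $\boldsymbol\xi$ is drawn after that pool is fixed. By (7.1), the entries in (7.4) are Gaussian with variances at most $1$ and $\kappa$, respectively. All these assumptions thus hold with probability $1-O(1/h)$. The rest of the argument is deterministic.

Put $\boldsymbol\zeta=\mathbf Z(\mathbf x-\mathbf m)+(\mathbf I-\Pi_A)\boldsymbol\epsilon$. Then
$$\mathbf Z^\top\tilde{\mathbf y}=\mathbf Z^\top(\mathbf Z\mathbf m+\boldsymbol\zeta+\nu\boldsymbol\xi).$$
For a small set $J$, the projection onto the range of $\mathbf Z_J$ is $\Pi_{A\cup J}-\Pi_A$. The projection of $\boldsymbol\zeta$ onto this range has norm at most $\sqrt\Phi+\Delta\le2\sqrt\Phi$. Hence
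$$\|\mathbf Z_J^\top\boldsymbol\zeta\|\le2\sqrt\Phi,\qquad\|\mathbf Z_J^\dagger\boldsymbol\zeta\|\le2\sqrt{\kappa\Phi}.\tag{7.5}$$

For a clean-up step that starts from the pool $P$, write
$$M=\|\mathbf m_{D\setminus P}\|^2,\qquad\mathbf e=\mathbf m-\boldsymbol\gamma.$$

**Lemma 7.5.** *The iteration does not abort. In every clean-up step,*
$$\|\mathbf e\|^2\le45\kappa(M+\Phi)\le225\kappa E.$$

*Proof.* Consider a step with $|P|\le K_t$, and let $\mathbf b=\mathbf Z_P^\dagger\tilde{\mathbf y}$. Then
$$\mathbf b-\mathbf m_P=\mathbf Z_P^\dagger(\mathbf Z\mathbf m_{D\setminus P}+\boldsymbol\zeta)+\nu\mathbf Z_P^\dagger\boldsymbol\xi.$$
Let $I=\mathrm{supp}(\boldsymbol\gamma)\cup\mathrm{supp}(\mathbf m_P)$, so that $|I|\le2k$. By (7.1), (7.4), (7.5) and $2kh\nu^2\le\Phi$,
$$\|(\mathbf b-\mathbf m_P)_I\|\le\sqrt\kappa\,(\sqrt M+3\sqrt\Phi).$$
The vector $\boldsymbol\gamma$ is a best $\lfloor k\rfloor$-sparse approximation of $\mathbf b_I$. Therefore $\|\boldsymbol\gamma-\mathbf m_P\|\le2\|(\mathbf b-\mathbf m_P)_I\|$. It follows that $\|\mathbf e\|\le\sqrt\kappa(3\sqrt M+6\sqrt\Phi)$. This gives the stated bound, since $M\le4E$.

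It remains to bound the pools. Every $c\in B$ satisfies $|\mathbf z_c^\top(\mathbf Z\mathbf m+\boldsymbol\zeta)|^2\ge h\nu^2$. These squares sum to at most $9E$ over any small set. The counting principle gives $|B|\le9E/(h\nu^2)$.

Similarly, every $c\in G$ satisfies $|\mathbf z_c^\top(\mathbf Z\mathbf e+\boldsymbol\zeta)|^2\ge\rho/4$, so $|G|\lesssim\kappa E/\rho$.

By (7.1), the scores for weights $\mathbf f$ sum to at most $\|\mathbf f\|_1$ over any small set. Thus $|U|\le4\|\boldsymbol\gamma\|^2/\rho\lesssim\kappa E/\rho$. We also have $k\le E/\rho$.

Each clean-up step therefore adds $O(\kappa E/(h^{16}\nu^2))$ elements to $V$. By induction over the 17 steps, $|V|\le10E/(h\nu^2)$ throughout. The same score bound shows that each call to Grow enlarges its argument by a factor of at most $5h^6$. Hence $|P|\le250h^{11}E/\nu^2\le K_t$. ∎

**Lemma 7.6.** *Let $P^+$ be the pool produced by a clean-up step, and let $M^+=\|\mathbf m_{D\setminus P^+}\|^2$. Then*
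$$M^+\le M/h+O(h^{-17}E).$$

*Proof.* Let $V^+$ be the updated set $V$. By (4.1), $P^+$ contains every vertex within graph distance two of $V^+\cap D$. If $j\notin P^+$ lies in a component with at least three vertices, then $\tau(j)$ is disjoint from $B$. By statement 2 of Lemma 7.4, such coordinates contribute at most $4h^{-17}E$ to $M^+$.

Let $\mathcal R$ be the set of blocks not contained in $P^+$. It remains to bound $\sum_{J\in\mathcal R}a_J^2$.

A block $J\in\mathcal R$ is disjoint from $\mathrm{Grow}(V^+)$, since otherwise the second call to Grow would include all of it. In particular, it is disjoint from $B$, $G$ and $\mathrm{supp}(\boldsymbol\gamma)$. Each $j\in J$ also satisfies $\sum_{c\in V^+}H_{jc}^2<\theta$. Therefore
$$\delta_J=1,\qquad\mathbf e_J=\mathbf m_J,\qquad\sum_{c\in V^+}r_{Jc}^2\le2h^{-6}.\tag{7.6}$$

*Blocks outside $\mathcal W$.* Let $O=Q\setminus U$. For $c\in O$, (4.1) gives $\sum_i\gamma_i^2H_{ic}^2<\rho\le w_c/4$. The triangle inequality then gives $\sum_ie_i^2H_{ic}^2\ge w_c/4$. Summing over the small set $O$ yields
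$$\sum_{c\in O}w_c\le4\|\mathbf e\|^2.$$
If $J\in\mathcal R\setminus\mathcal W$, then $\|\mathbf r_J^{\rm sh}\|^2>h^{-2}$. By (7.6), at most $2h^{-6}$ of this squared norm lies on $U$. So at least $h^{-2}/2$ lies on $O$. Statement 4 now gives
$$\sum_{J\in\mathcal R\setminus\mathcal W}a_J^2\le2h^2\sum_{c\in O}\sum_J\delta_Ja_J^2(r_{Jc}^{\rm sh})^2\lesssim h^{-2}\ln d\,\|\mathbf e\|^2.\tag{7.7}$$

*Blocks in $\mathcal W$.* Let $\mathbf e'$ be $\mathbf e$ with its entries in $Q$ set to zero. By Lemma 7.5, $\mathbf e'\in\mathcal Z$. For $J\in\mathcal R$, we have
$$a_J^{-1}\mathbf m_J^\top(\mathbf H\mathbf e)_J=a_J^{-1}\mathbf m_J^\top\mathbf H_{JJ}\mathbf m_J+\langle\mathbf r_J,\mathbf e\rangle.$$
Together with (7.1), this implies
$$\frac{a_J}\kappa\le\|(\mathbf H\mathbf e)_J\|+|\langle\mathbf r_J^{\rm pr},\mathbf e\rangle|+|\langle\mathbf r_J^{\rm sh},\mathbf e\rangle|+|\langle\mathbf r_J,\mathbf e'\rangle|.$$
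One of these four terms is at least $a_J/(4\kappa)$. For each term, we bound the sum of $a_J^2$ over the blocks in $\mathcal R\cap\mathcal W$ for which this happens.

1. We have $\mathbf H\mathbf e=\mathbf Z^\top(\tilde{\mathbf y}-\mathbf Z\boldsymbol\gamma)-\mathbf Z^\top\boldsymbol\zeta-\nu\mathbf Z^\top\boldsymbol\xi$. The blocks in $\mathcal R$ avoid $G$, so
$$\sum_{J\in\mathcal R}\|(\mathbf H\mathbf e)_J\|^2\le\big(\sqrt{k\rho}+2\sqrt\Phi+\nu\sqrt{kh}\big)^2\le16\Phi.$$
This case contributes $O(\kappa^2\Phi)$.

2. The support of $\mathbf e$ lies in $V^+\cup(D\setminus B)$. By (7.6) and statement 3, each row $\mathbf r_J^{\rm pr}$ with $J\in\mathcal R$ has squared norm $\lesssim h^{-6}\ln d$ on this set. Applying (7.3) with $n=2h^4$ gives
$$\sum_{J\in\mathcal R}\langle\mathbf r_J^{\rm pr},\mathbf e\rangle^2\lesssim h^{-2}\ln d\,\|\mathbf e\|^2.$$
This case contributes $O(\kappa^2h^{-2}\ln d\,\|\mathbf e\|^2)$.

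3. By statement 5, the shared term also contributes $O(\kappa^2h^{-2}\ln d\,\|\mathbf e\|^2)$.

4. In the last case, $a_J^2\le8\kappa\,\psi_J(\langle\mathbf r_J,\mathbf e'\rangle)$. By statement 6, the contribution is at most $64\kappa^2p\|\mathbf e\|^2+8h^{-17}E$.

Adding these bounds to (7.7) and applying Lemma 7.5 gives
$$M^+\lesssim\frac{\kappa^3\ln d}{h^2}(M+\Phi)+\kappa^2\Phi+h^{-17}E.$$
The lemma follows from $h\ge C_0\kappa^3\ln d$ and $\Phi=h^{-38}E$. ∎

*Proof of Proposition 7.2.* Initially $M\le4E$. After 17 applications of Lemma 7.6, the final pool $P$ has $M\lesssim h^{-17}E$. Therefore
$$\|\mathbf x_{D\setminus P}\|^2\le2M+2\Phi\le h^{-16}E=E_{t+1}.$$
Since $B\subseteq P$, statement 1 of Lemma 7.4 gives $|D\setminus P|\le h^{-5}k=k_{t+1}$. By Lemma 7.5, no abort occurs. Thus $\mathcal I_{t+1}$ holds outside the excluded events, whose total probability is $O(1/h)$. ∎

### 7.5 Proof of Theorem 5.4

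We have $\mathbb E\|\boldsymbol\beta^*\|^2\le(1+R^2)s\sigma^2$, so $\mathcal I_1$ fails with probability at most $\lambda^{-40}$. By Proposition 7.2 and Lemma 7.1, all of $\mathcal I_1,\ldots,\mathcal I_{T+1}$ hold with probability $1-O(1/\lambda)$. Assume that they do.

Let $A$ be the set after iteration $t$, and let $r=\|\boldsymbol\beta^*_{S\setminus A}\|$. Assumptions 5.1 and 5.3 give
$$\|\mathbf X_A^\dagger\mathbf y-\boldsymbol\beta^*\|\le r+\sqrt\kappa\,(r+\Delta).$$
Hard thresholding at most doubles the distance to an $s$-sparse vector. Hence
$$\|\boldsymbol\beta^{(t)}-\boldsymbol\beta^*\|^2\le32\kappa(r^2+\Delta^2).$$
This also holds for $t=0$. Since $r^2\le E_{t+1}$, it proves (5.1).

When the algorithm stops, either $k_{T+1}<1$ or $h_{T+1}<\lambda$. In the first case, $S\subseteq A$ and $r=0$. In the second case, the definition of $h_{T+1}$ gives $r^2\le E_{T+1}<\lambda^{38}\Delta^2$. In both cases,
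$$\|\hat{\boldsymbol\beta}-\boldsymbol\beta^*\|^2\le64\kappa\lambda^{38}\Delta^2\le\lambda^{39}\Delta^2,$$
which is (5.2). The bound on $T$ is part of Lemma 7.1. ∎

## 8 CONCLUSIONS

For sparse least squares with Gaussian-perturbed coefficients, second-order information accelerates the search for the support itself. Under a sparse eigenvalue condition at level $\mathrm{poly}(\kappa,\log d)(1+R^2)s$, annealed Newton pursuit recovers a noiseless signal with high probability in $O(\log\log s)$ passes, independently of $\kappa$. It remains open whether the sparsity level can be reduced to nearly $\kappa s$, whether the minimax error can be reached at the same speed, and whether the result extends to generalized linear models.
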